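\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial-time Private Counting for Conjunctive Queries with Projection: Smooth Sensitivity and Instance Optimality among Unbiased Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the release of the number of distinct answers to a query under pure, tuple-level differential privacy (DP). Fix $\eps>0$ and a union of conjunctive queries, possibly with projections, self-joins and comparisons. We give an unbiased $\eps$-DP mechanism whose error on every instance is at most a constant times that of any unbiased $\eps$-DP mechanism, plus a chosen additive term $\xi$. The constant depends only on $\eps$, and the running time is $\poly(N,1/\xi)$ on $N$ tuples.

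The main step is an entropy bound: only polynomially many sets of tuples can determine the right amount of noise, although these sets may have logarithmic size. We also answer a question of Dong and Yi on the complexity of smooth sensitivity. For a fixed smoothing parameter, its values above $\xi$ can be computed exactly in $\poly(N,1/\xi)$ time if neighbors differ by an insertion or a deletion. If a substitution also counts as one change, exact computation is W[1]-hard, but a constant-factor approximation takes the same time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a query $q$ and a database instance $\I$ with $N$ tuples, we want to publish the count $f(\I)=|q(\I)|$ while protecting individual tuples. A mechanism $\M$ is \textit{$\eps$-differentially private} \cite{DMNS} if
\[
\Pr[\M(\I)\in O]\le e^\eps\Pr[\M(\I')\in O]
\]
for all measurable $O$ and all neighbors $\I,\I'$. We consider two policies. Under \textit{add/remove DP}, neighbors differ by the insertion or deletion of one private tuple. \textit{Strict DP}, the policy of Dong and Yi \cite{DY}, also allows one tuple to be substituted for another. Accuracy is measured by
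\[
\Err(\M,\I)=\sqrt{\E[(\M(\I)-f(\I))^2]}.
\]
Throughout, $q$ and $\eps$ are fixed, and the degree of a polynomial may depend on them.

For \textit{full} conjunctive queries (CQs), Dong and Yi give a polynomial-time mechanism based on residual sensitivity. It is neighborhood optimal: every competitor incurs comparable error somewhere within constant distance of $\I$. Projection, which is what SQL's \texttt{COUNT DISTINCT} requires, breaks this guarantee. Their mechanism can then add far too much noise, and they prove that a query with two atoms already needs neighborhoods of radius $\Omega(\sqrt N)$. This paper gives an efficient mechanism for all CQs, with a guarantee that compares errors on $\I$ itself.

\subsection{Instance-optimal Unbiased Mechanisms}

A comparison on $\I$ itself must exclude some competitors, since a mechanism that always prints the same number is perfect wherever that number happens to be correct. Such constant mechanisms are also the competitors in the $\Omega(\sqrt N)$ bound. The classical remedy, brought to DP by Asi and Duchi \cite{AD}, is to compete against \textit{unbiased} mechanisms, those with $\E[\M(\I)]=f(\I)$ for all $\I$.

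\begin{definition}
\label{def:opt}
An unbiased $\eps$-DP mechanism $\M$ is \emph{$(c,\xi)$-instance-optimal} if
\[
\Err(\M,\I)\le c\cdot\Err(\M',\I)+\xi
\]
for every instance $\I$ and every unbiased $\eps$-DP mechanism $\M'$.
\end{definition}

The competitor has the same privacy budget. It may be tailored to $\I$ and may take unlimited time. The mechanisms based on global, smooth, elastic and residual sensitivity \cite{DMNS,NRS,JNS,DY21,DY} are all competitors, with any zero-mean noise and any parameters that make them $\eps$-DP.

\subsection{DP Mechanisms for Non-full CQs}

Our results apply to unions of CQs (UCQs) with projections, self-joins, and the predicates $\ne,<,\le$. Any subset of the relations may be private. Call $q$ \textit{extensible} if, on every instance, some insertion of private tuples creates a new answer. For example, when all relations are private, every predicate-free CQ with an output variable is extensible.

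\begin{theorem}
\label{th:main}
Fix a UCQ $q$, a constant $\eps>0$, and either DP policy. For every $\xi\in(0,1]$, there is a $(c,\xi)$-instance-optimal unbiased $\eps$-DP mechanism that runs in $\poly(N,1/\xi)$ time, where
\[
c=\frac{60(e^\eps-1)}{\eps}\ \text{ under add/remove DP},\qquad
c=\frac{240(e^\eps-1)}{\eps(1-e^{-\eps/2})}\ \text{ under strict DP}.
\]
If $q$ is extensible, we can take $\xi=0$, with running time $\poly(N)$.
\end{theorem}

As usual for continuous noise, the final sampling step counts an operation on real numbers as one step. The ratio $c$ does not depend on the query; under add/remove DP it is below $104$ for all $\eps\le1$. By comparison, the ratio proved for full CQs in \cite{DY} is exponential in the number of private atoms. With a larger constant, our guarantee also holds against many biased mechanisms (Section~\ref{sec:lower}).

\begin{example}
\label{ex:cliff}
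Let $q=\pi_{x_1}(R_1(x_1,x_2)\Join R_2(x_2))$, where $R_1=[B]\times[p+1]$ is public, $R_2=[p+1]$ is private, and $p=\lceil 2\ln B/\eps\rceil$. The count stays at $B$ until all of $R_2$ is deleted, and then drops to $0$. Residual sensitivity gives error $\Omega(B)$. Smooth sensitivity, with the parameter $\beta=\eps/10$ used in \cite{DY}, gives $\Theta(B^{4/5})$. Our mechanism has error $O(1)$.
\end{example}

\subsection{Computing Smooth Sensitivity}

The difficulty in Theorem~\ref{th:main} is computational, and it is already visible in the \textit{smooth sensitivity} \cite{NRS}
\[
SS_\beta(\I)=\max_{k\ge0}e^{-\beta k}LS^{(k)}(\I).
\]
Here $LS^{(k)}(\I)$ is the largest effect of a single change on any instance within distance $k$ of $\I$. Dong and Yi ask whether $SS_\beta$ has polynomial data complexity for every CQ \cite[Section 1.6]{DY}. The answer depends on the policy.

\begin{theorem}
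\label{th:ss}
Fix $\beta>0$, and let $\xi\in(0,1]$.
\begin{enumerate}
\item Under add/remove DP, for every UCQ, $\max\{SS_\beta(\I),\xi\}$ can be computed exactly in $\poly(N,1/\xi)$ time.
\item Under strict DP, for every UCQ, a $\beta$-smooth upper bound on $\max\{SS_\beta(\I),\xi\}$ that exceeds it by a factor of at most $4/(1-e^{-\beta})$ can be computed in $\poly(N,1/\xi)$ time.
\item Under strict DP, there is a CQ for which $\max\{SS_\beta(\I),1\}$ cannot be computed exactly in polynomial time, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
For extensible queries, parts 1 and 2 hold with $\xi=0$ and time $\poly(N)$.
\end{theorem}

For full CQs, only constant distances $k$ matter \cite{DY}. Example~\ref{ex:cliff} shows that with projection, distances $k=\Theta(\log N)$ matter too, and exhaustive search takes $N^{\Theta(\log N)}$ time. Solving each distance separately is unlikely to help. For the query in that example, finding the $k$ deletions that remove the most answers is the Densest $k$-Subhypergraph problem. Under the Strongish Planted Clique Hypothesis, it has no fixed-parameter $2^{o(k)}$-approximation \cite{MRS}.

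We avoid the hard distances. Because of the exponential discount, a distance $k$ matters only if the sensitivity there is a constant factor larger than at $k-1$. At such a distance, \textit{every} tuple in an optimal deletion set is needed for a constant fraction of the affected answers. Hence the set has a fractional cover of constant weight by minimal cuts of single answers. An entropy argument bounds the number of sets with such a cover by a polynomial, and we can list them all (Sections~\ref{sec:tight} and~\ref{sec:ladders}). We then construct an optimal noise distribution that depends only on these distances (Section~\ref{sec:opt}).

\subsection{Negation, Recursion, and the Additive Term}

Under standard assumptions, Theorem~\ref{th:main} extends neither to all first-order queries nor to all of Datalog, and its additive term cannot always be removed.

\begin{theorem}
\label{th:hard}
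The following hold under either policy.
\begin{enumerate}
\item There are a first-order query and a Datalog query that have no polynomial-time $(O(1),1)$-instance-optimal mechanism for any fixed $\eps>0$, unless the $\mathrm{W}[2]$-complete problem Dominating Set has a randomized fixed-parameter algorithm.
\item Under randomized Gap-ETH, there is a Boolean CQ that has no polynomial-time $(O(1),0)$-instance-optimal mechanism for any sufficiently small fixed $\eps>0$.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

The closest work is \cite{DY}, which extends residual sensitivity \cite{DY21} to self-joins, predicates and projections, and proves its optimality for full CQs. Under user-level DP, queries with projection have been handled by truncation \cite{R2T}, by the shifted inverse mechanism \cite{FDY}, and, for distinct counts, by flows \cite{KS}. There are also mechanisms for black-box functions \cite{LRSS} and for monotone statistics \cite{BLMS}. These works use other benchmarks, and do not give Theorem~\ref{th:main} or~\ref{th:ss}.

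Asi and Duchi \cite{AD} prove instance-specific lower bounds for unbiased mechanisms. For general functions, their inverse sensitivity mechanism competes with these bounds using a logarithmically larger budget, and it need not be efficient. Nikolov and Tang \cite{NT} study optimal unbiased mean estimation. Hlad\'ik and T\v{e}tek \cite{HT} design noise for smooth sensitivity that has finite variance for every $\beta<\eps/2$. Our noise builds on the ladder functions and nested intervals of Zhang et al.~\cite{ladder}. We need a version that is symmetric, uses the whole budget, and can be sampled without knowing most of the ladder, so we construct and analyze it in full.

Our counting lemma belongs to the line of Shearer's inequality \cite{CGFS}, the Friedgut--Kahn theorem \cite{FK}, and the AGM bound \cite{AGM}. The enumeration by prefixes follows Grohe and Marx \cite{GM}. Those results count copies of a given pattern. Here each set may have its own pattern and its own cover, and the bound must remain singly exponential in the size of the set.

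\section{Preliminaries}
\label{sec:prelim}

\subsection{Conjunctive Queries}

We write $[n]=\{1,\dots,n\}$. All attributes have domain $\mathbb Z$. An instance is a finite set of tuples, each tagged with its relation name. In running-time bounds we assume $N\ge2$. A UCQ is a finite union of queries
\[
\pi_{\mathbf o}\,\sigma_P\big(R_1(\mathbf x_1)\Join\cdots\Join R_n(\mathbf x_n)\big)
\]
of the same output arity, where $P$ is a conjunction of predicates $\ne,<,\le$ on variables and constants. Let $w\ge1$ be the largest number of atoms in a member of the union.

A \textit{witness} in $\J$ for an answer $a$ is a set $W\subseteq\J$ with $|W|\le w$ and $a\in q(W)$. The query is monotone, and $a\in q(\J)$ if and only if $a$ has a witness in $\J$. Thus $f(\J)=O(|\J|^w)$, and all answers and witnesses can be listed in polynomial time.

A constant number of insertions can be handled by exhaustive search, using the augmented active domain of \cite[Section 5.2]{DY}.

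\begin{lemma}
\label{lm:domain}
For every constant $h$, we can compute a set of $O(N)$ values with the following property. Any set $Y$ of at most $h$ tuples can be renamed to use only these values, by a renaming that fixes $\I$ and preserves $f$ on all subsets of $\I\cup Y$.
\end{lemma}

\begin{proof}
Keep the values that occur in $\I$ or $q$. They divide the other integers into gaps. From each gap keep $h'$ values, where $h'$ is $h$ times the maximum arity, or the whole gap if it is smaller. Map the new values of $Y$ to kept values in the same gap, injectively and in order. This preserves all equalities and predicates.
\end{proof}

\subsection{Sensitivities and Ladders}

Public relations are part of the input, but neighbors agree on them. Every inserted or deleted tuple below is private, and a substitution stays within one relation. Let $d$ be the distance in the graph of neighbors of the chosen policy, and let
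\[
LS(\I)=\max_{d(\I,\I')\le1}|f(\I)-f(\I')|,\qquad
LS^{(k)}(\I)=\max_{d(\I,\J)\le k}LS(\J).
\]
A function of the instance is \textit{$\beta$-smooth} if it changes by a factor of at most $e^\beta$ between neighbors.

A \textit{ladder} \cite{ladder} is a sequence of functions $L_0\le L_1\le\cdots$ such that
\begin{equation}
\label{eq:ladder}
LS(\I)\le L_0(\I),\qquad L_k(\I)\le L_{k+1}(\I')\quad\text{for all neighbors }\I,\I'.
\end{equation}
The sequence $LS^{(k)}$ is a ladder, and every ladder satisfies $L_k\ge LS^{(k)}$. If $L$ is a ladder, so is $L_k^\xi=\max\{L_k,\xi\}$. We define
\[
\|L(\I)\|=\Big((1-e^{-\eps})\sum_{k\ge0}e^{-\eps k}L_k(\I)^2\Big)^{1/2},
\]
and write $MS(\I)$ for this norm when $L_k=LS^{(k)}$. Section~\ref{sec:opt} shows that $MS(\I)$ is the optimal unbiased error, up to factors depending on $\eps$.

\subsection{Steep Indices}

\begin{definition}
\label{def:steep}
For $\alpha>0$, an index $k$ is \emph{$\alpha$-steep} for $L$ at $\I$ if $L_k(\I)>e^{\alpha(k-j)}L_j(\I)$ for all $j<k$. In particular, $0$ is always steep.

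A ladder is \emph{tractable} if $L_k(\I)=O((N+k+1)^w)$ and the following holds for every fixed $\alpha>0$. Given $\I$ and $K$, we can compute in $2^{O(K)}\poly(N)$ time numbers $\tilde L_0,\dots,\tilde L_K$ such that $0\le\tilde L_k\le L_k(\I)$, with $\tilde L_k=L_k(\I)$ whenever $k$ is $\alpha$-steep.
\end{definition}

Such partial knowledge suffices to maximize any exponentially discounted objective exactly.

\begin{lemma}
\label{lm:steep}
Let $L$ be a tractable ladder, fix $\alpha>0$, and let $\xi\in(0,1]$. In $\poly(N,1/\xi)$ time we can compute $\ell_0,\dots,\ell_K$, with $K=O(\log(N/\xi))$, such that
\[
\sup_{k\ge0}g(k,L_k^\xi(\I))=\max_{k\le K}g(k,\ell_k)
\]
for every function $g(k,x)$ that is nondecreasing in $x$ and satisfies
\begin{equation}
\label{eq:discount}
g(k,e^{\alpha(k-j)}x)\le g(j,x)\qquad\text{for all }j<k,\ x\ge0.
\end{equation}
If $q$ is extensible, this also holds for $\xi=0$, with $K=O(\log N)$ and time $\poly(N)$.
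\end{lemma}

\begin{proof}
If $k$ is not steep for $L^\xi$, then \eqref{eq:discount} gives $g(k,L_k^\xi)\le g(j,L_j^\xi)$ for some $j<k$. By induction, the supremum may be restricted to steep indices.

Let $k\ge1$ be steep for $L^\xi$. Then $L_k^\xi>e^{\alpha k}\xi$. Hence $L_k^\xi=L_k$, and $k$ is also steep for $L$. Moreover, $e^{\alpha k}\xi=O((N+k+1)^w)$, which bounds $k$ by some $K=O(\log(N/\xi))$. Set $\ell_k=\max\{\tilde L_k,\xi\}$. Then $\ell_k\le L_k^\xi$, with equality at every steep index of $L^\xi$.

If $q$ is extensible, inserting one witness increases $f$, so $L_{w-1}\ge LS^{(w-1)}\ge1$. A steep $k\ge w$ then satisfies $e^{\alpha(k-w+1)}<L_k$, so $k=O(\log N)$ even when $\xi=0$.
\end{proof}

\section{Tight Deletion Sets}
\label{sec:tight}

This section contains the combinatorial core of the paper. We first consider arbitrary set families, and then return to queries.

\subsection{Fractionally Covered Sets}

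Let $\Hc$ be a family of subsets of $[n]$, and let $\tau$ be a positive integer. A set $S\subseteq[n]$ is \textit{$\tau$-covered} by $\Hc$ if there are weights $x_C\ge0$, on the members $C\in\Hc$ \textit{contained in} $S$, such that
\begin{equation}
\label{eq:cover}
\sum_Cx_C\le\tau,\qquad \sum_{C\ni v}x_C\ge1\quad\text{for all }v\in S.
\end{equation}
Randomized rounding writes a covered set of size $K$ as a union of $O(\tau\log K)$ members. For $K=\Theta(\log N)$ and $|\Hc|=\poly(N)$, this only bounds the number of covered sets by $N^{O(\log\log N)}$. The next lemma gives a polynomial bound.

\begin{lemma}
\label{lm:count}
If $|\Hc|\le m$, then at most $e^K(m+1)^\tau$ sets of size at most $K$ are $\tau$-covered by $\Hc$.
\end{lemma}

\begin{proof}
Let $\F$ be the family of these sets; it contains $\emptyset$. Draw $S$ uniformly from $\F$, and define the random variables
\[
p_v=\Pr\big[v\in S\;\big|\;S\cap[v-1]\big],\qquad v\in[n].
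\]
The entropy of a Bernoulli variable with mean $p$ is at most $p\ln(1/p)+p$. By the chain rule,
\begin{equation}
\label{eq:entropy}
\ln|\F|\le\sum_{v\in[n]}\E\Big[p_v\ln\frac1{p_v}+p_v\Big]
=\E\Big[\sum_{v\in S}\ln\frac1{p_v}\Big]+\E|S|.
\end{equation}

For $C\in\Hc$, put
\[
X_C=\prod_{v\in C}\frac{\mathbf 1[v\in S]}{p_v},
\]
with $0/0=0$. Conditioned on $S\cap[v-1]$, the factor for $v$ has expectation at most $1$, and all earlier factors are determined. Removing the factors from last to first gives $\E[X_C]\le1$.

Now fix an outcome $S$, and take its weights from \eqref{eq:cover}. Since $\ln(1/p_v)\ge0$,
\[
\sum_{v\in S}\ln\frac1{p_v}
\le\sum_{C\subseteq S}x_C\sum_{v\in C}\ln\frac1{p_v}
=\sum_{C\subseteq S}x_C\ln X_C
\le\tau\ln\Big(1+\sum_{C\in\Hc}X_C\Big).
\]
The right side no longer involves the weights. By Jensen's inequality, its expectation is at most $\tau\ln(1+m)$. Substituting this and $\E|S|\le K$ into \eqref{eq:entropy} proves the lemma.
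\end{proof}

\begin{lemma}
\label{lm:list}
The sets in Lemma~\ref{lm:count} can be listed in time $e^K(m+1)^\tau\poly(n,m,\tau)$.
\end{lemma}

\begin{proof}
For $0\le i\le n$, let $\Hc_i=\{C\cap[i]:C\in\Hc\}$. Let $\F_i$ consist of the subsets of $[i]$ of size at most $K$ that are $\tau$-covered by $\Hc_i$. If $S\in\F_i$, then intersecting each member of its cover with $[i-1]$ shows that $S\cap[i-1]\in\F_{i-1}$.

Start from $\F_0=\{\emptyset\}$. To obtain $\F_i$, test $S$ and $S\cup\{i\}$ for each $S\in\F_{i-1}$, by checking the size and solving the linear program \eqref{eq:cover}. Lemma~\ref{lm:count} applies to every $\Hc_i$, so all intermediate families obey the same size bound. Return $\F_n$.
\end{proof}

\subsection{Listing Tight Sets}

\begin{definition}
A set $S$ of private tuples of $\J$ is \emph{$\tau$-tight in $\J$} if it is empty, or if there is a nonempty $A\subseteq q(\J)\setminus q(\J\setminus S)$ such that
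\[
\big|A\cap q\big((\J\setminus S)\cup\{v\}\big)\big|\ge|A|/\tau\qquad\text{for every }v\in S.
\]
\end{definition}

In words, deleting $S$ removes all answers in $A$, and restoring any one tuple brings back at least a $1/\tau$ fraction of them.

\begin{theorem}
\label{th:tight}
Fix a UCQ. Given $\J$, $\tau$ and $K$, we can list in time $2^{O(\tau K)}(|\J|+2)^{O(\tau)}$ a family of sets of at most $K$ private tuples of $\J$ that includes every $\tau$-tight set of size at most $K$.
\end{theorem}

\begin{proof}
A \textit{cut} for $a\in q(\J)$ is a set of private tuples that meets every witness of $a$ in $\J$. Equivalently, deleting it removes $a$. We use the standard search tree for hitting sets \cite{Cygan}. Start from the empty set. While the current set is not a cut and has fewer than $K$ tuples, choose a witness that it misses, and branch on the private tuples of that witness. There are at most $w^K$ leaves. Every inclusion-minimal cut $C$ with $|C|\le K$ is a leaf: following branches inside $C$ ends at a cut contained in $C$, which must be $C$.

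Let $\Hc$ consist of the cuts found for all answers, so $|\Hc|\le f(\J)w^K$. We claim that every tight set $S$ with $|S|\le K$ is $\tau$-covered by $\Hc$. The theorem then follows from Lemma~\ref{lm:list}.

The claim is trivial for $S=\emptyset$. Otherwise take $A$ from the definition. For each $a\in A$, choose a minimal cut $C_a\subseteq S$ and add $\tau/|A|$ to its weight. The total weight is $\tau$. If restoring $v$ brings back $a$, then $S\setminus\{v\}$ is not a cut for $a$, so $v\in C_a$. This happens for at least $|A|/\tau$ answers, so $v$ receives weight at least $1$.
\end{proof}

\section{Sensitivities of Non-full CQs}
\label{sec:ladders}

We now give a tractable ladder for each policy. In both cases, a steep index is attained by a constant number of insertions together with a tight set of deletions.

\subsection{Add/Remove DP}

\begin{lemma}
\label{lm:ar}
Under add/remove DP, the ladder $LS^{(k)}$ of every UCQ is tractable.
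\end{lemma}

\begin{proof}
The size bound in Definition~\ref{def:steep} follows from $f(\J)=O(|\J|^w)$. Consider triples $(t,Y,S)$, where $t$ is any private tuple, $Y$ is a set of private tuples outside $\I\cup\{t\}$, and $S$ is a set of private tuples in $\I\setminus\{t\}$. Put
\[
\J_0=(\I\cup Y)\setminus\{t\},\qquad \J=\J_0\setminus S,\qquad
\Delta(t,Y,S)=q(\J\cup\{t\})\setminus q(\J).
\]
Every pair of neighbors reachable from $\I$ has the form $\J,\J\cup\{t\}$ for such a triple, and the closer of the two is at distance $|Y|+|S|$ from $\I$. Therefore
\begin{equation}
\label{eq:triples}
LS^{(k)}(\I)=\max\{|\Delta(t,Y,S)|:|Y|+|S|\le k\}.
\end{equation}

Let $\tau=\lceil1/(1-e^{-\alpha})\rceil$. Suppose $k\ge1$ is $\alpha$-steep. Take a maximizing triple and let $A=\Delta(t,Y,S)$, which is nonempty. We have
\[
LS^{(k-1)}(\I)<e^{-\alpha}|A|\le(1-1/\tau)|A|.
\]
So removing any one tuple from $Y$ or from $S$ makes at least $|A|/\tau$ members of $A$ leave $\Delta$.

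First consider $Y$. Fix one witness in $\J\cup\{t\}$ for each $a\in A$. If this witness avoids $y\in Y$, then $a\in\Delta(t,Y\setminus\{y\},S)$ by monotonicity. Thus each $y$ belongs to the chosen witness of at least $|A|/\tau$ answers. Counting incidences gives $|Y|\le w\tau$. We may therefore choose the maximizing triple so that $Y\cup\{t\}$ uses only the values of Lemma~\ref{lm:domain}, with $h=w\tau+1$.

Next consider $v\in S$. An answer $a\in A$ still belongs to $q(\J\cup\{v,t\})$, so it leaves $\Delta$ upon restoring $v$ only if $a\in q(\J\cup\{v\})\subseteq q(\J_0)$. Hence $S$ is $\tau$-tight in $\J_0$; when $S\ne\emptyset$, the required set of answers is $A\cap q(\J_0)$.

The algorithm tries all $t$ and all $Y$ with $|Y|\le w\tau$ over the values of Lemma~\ref{lm:domain}. For each choice it applies Theorem~\ref{th:tight} to $\J_0$, and keeps the listed sets $S$ that are disjoint from $Y$. Let $\tilde L_k$ be the maximum in \eqref{eq:triples} over the resulting triples. It is at most $LS^{(k)}(\I)$. Equality holds for steep $k\ge1$ by the argument above, and for $k=0$ because then $Y=S=\emptyset$.
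\end{proof}

\subsection{Strict DP}

With substitutions, each deletion comes with a free insertion, and the bound on $|Y|$ fails. We will see that this makes exact computation hard. We therefore use a larger ladder that charges a small amount for each insertion. Define
\[
U_i(\I)=\max_{|Y|\le i}\big(f(\I\cup Y)-f(\I)\big),\qquad
D_j(\I)=\max_{|S|\le j}\big(f(\I)-f(\I\setminus S)\big).
\]
With the increasing weights $b(j)=2-\frac1{j+1}\in[1,2)$, let
\begin{equation}
\label{eq:lambda}
\Lambda_k(\I)=\max_{0\le i\le k+1}b(k+1-i)\big(U_i(\I)+D_{k+1}(\I)\big).
\end{equation}

\begin{lemma}
\label{lm:lambda}
Under strict DP, $\Lambda$ is a ladder, and
\[
\Lambda_k(\I)\le4\sum_{j=0}^kLS^{(j)}(\I),\qquad
\|\Lambda(\I)\|\le\frac{4\,MS(\I)}{1-e^{-\eps/2}}.
\]
\end{lemma}

\begin{proof}
Clearly $\Lambda_k$ is nondecreasing in $k$. Let $\I,\I'$ be neighbors, so that $\I\setminus\I'$ and $\I'\setminus\I$ each have at most one tuple. Since $f(\I\cap\I')\le f(\I')\le f(\I\cup\I')$, we have $LS(\I)\le U_1(\I)+D_1(\I)\le\Lambda_0(\I)$.

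One insertion makes $\I'$ a superset of $\I$, and one deletion makes it a subset. By monotonicity,
\[
f(\I)+U_i(\I)\le f(\I')+U_{i+1}(\I'),\qquad
f(\I)-D_j(\I)\ge f(\I')-D_{j+1}(\I').
\]
Subtracting gives $U_i(\I)+D_j(\I)\le U_{i+1}(\I')+D_{j+1}(\I')$. The weight in \eqref{eq:lambda} is unchanged when $i$ and $k$ both increase by one. Hence $\Lambda_k(\I)\le\Lambda_{k+1}(\I')$.

Changing one tuple at a time bounds each of $U_{k+1}$ and $D_{k+1}$ by $\sum_{j\le k}LS^{(j)}$, which gives the first inequality. Shifting a sequence $i$ places to the right multiplies its norm by $e^{-\eps i/2}$. The second inequality follows by summing over $i\ge0$ with the triangle inequality.
\end{proof}

\begin{lemma}
\label{lm:strict}
For every UCQ, the ladder $\Lambda$ is tractable.
\end{lemma}

\begin{proof}
The size bound again follows from $f(\J)=O(|\J|^w)$. An answer created by inserting $Y$ is already created by a subset of $Y$ of size at most $w$. A set of at most $k+1$ tuples has at most $(k+2)^w$ such subsets, so
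\[
U_{k+1}\le(k+2)^wU_w\le(k+2)^w\Lambda_{w-1}.
\]
If $k\ge w$ is $\alpha$-steep, this gives
\[
U_{k+1}\le\delta_k\Lambda_k,\qquad\text{where }\delta_k=(k+2)^we^{-\alpha(k-w+1)}.
\]
The number $\delta_k$ decays exponentially, whereas $1-b(k)/b(k+1)\ge1/(2(k+1)(k+2))$. So there is a constant $k_0\ge w$ such that, for all $k\ge k_0$,
\[
\frac{b(k)}{b(k+1)}+2\delta_k<1,\qquad \frac{b(k+1)}{b(k)}\le e^{\alpha/2}.
\]

Let $k\ge k_0$ be steep; in particular $\Lambda_k>0$. The term $i=0$ of \eqref{eq:lambda} is $b(k+1)D_{k+1}\le\Lambda_k$. Every term with $i\ge1$ is at most
\[
b(k)D_{k+1}+2U_{k+1}\le\Big(\frac{b(k)}{b(k+1)}+2\delta_k\Big)\Lambda_k<\Lambda_k.
\]
Thus $\Lambda_k=b(k+1)D_{k+1}$. By steepness, $b(k)D_k\le\Lambda_{k-1}<e^{-\alpha}b(k+1)D_{k+1}$, and so
\[
D_k<e^{-\alpha/2}D_{k+1}.
\]
Let $S$ attain $D_{k+1}$, and let $A=q(\I)\setminus q(\I\setminus S)$. After any $v\in S$ is restored, at most $D_k$ answers remain missing. Hence $S$ is $\tau$-tight in $\I$ for $\tau=\lceil1/(1-e^{-\alpha/2})\rceil$.

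For $k<k_0$, the algorithm computes $\Lambda_k$ exactly by exhaustive search and Lemma~\ref{lm:domain}. For $k_0\le k\le K$, it returns $b(k+1)$ times the largest value of $f(\I)-f(\I\setminus S)$ among the sets of size at most $k+1$ listed by Theorem~\ref{th:tight}.
\end{proof}

\subsection{Complexity of Smooth Sensitivity}

\begin{proof}[Proof of Theorem~\ref{th:ss}]
The function $g(k,x)=e^{-\beta k}x$ satisfies \eqref{eq:discount} with $\alpha=\beta$. Part 1 follows from Lemmas~\ref{lm:steep} and~\ref{lm:ar}.

For part 2, Lemmas~\ref{lm:steep} and~\ref{lm:strict} compute $\max_ke^{-\beta k}\Lambda_k^\xi(\I)$. This function is $\beta$-smooth by \eqref{eq:ladder}, and it is at least $\max\{SS_\beta(\I),\xi\}$. The approximation factor follows from
\[
\Lambda_k(\I)\le4\sum_{j\le k}e^{\beta j}SS_\beta(\I)\le\frac{4e^{\beta k}}{1-e^{-\beta}}SS_\beta(\I).
\]

For part 3, let $q=\pi_z(T(z,x,y,u)\Join R(x)\Join R(y)\Join R(u))$, with $T$ public and $R$ private. We reduce from $k$-Clique on a graph $G$ with $m\ge1$ edges and at least $k$ vertices. Take $k+1$ values that are not vertices, and call them \textit{keys}. In $\I$, the relation $R$ consists of the keys. Let
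\[
B=\big\lceil m\cdot\max\{e^{\beta k},1/(e^\beta-1)\}\big\rceil.
\]
For each key $u$, the relation $T$ contains $(z_i,u,u,u)$ for each $i\in[B]$, and $(z_{xy},x,y,u)$ for each edge $xy$. All these $z$-values are distinct. The count is $0$ if $R$ has no key. Otherwise it is $B$ plus the number of edges induced by the vertices in $R$.

Let $m_k$ be the largest number of edges induced by $k$ vertices. Within distance $j<k$, at least two keys remain, so $LS^{(j)}(\I)\le m$. Within distance $k$, the relation $R$ has a key and at most $k$ vertices. Substituting the best $k$ vertices for $k$ keys, and then deleting the last key, shows that $LS^{(k)}(\I)=B+m_k$. For $j>k$, we have $LS^{(j)}(\I)\le B+m\le e^\beta B$. Hence
\[
SS_\beta(\I)=e^{-\beta k}(B+m_k)\ge1.
\]
This value determines whether $m_k=\binom k2$. The instance has size $2^{O(k)}\poly(|G|)$, so a polynomial-time algorithm would make Clique fixed-parameter tractable.
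\end{proof}

\section{Instance Optimality}
\label{sec:opt}

We prove Theorem~\ref{th:main} in three steps. We first show that $MS(\I)$ bounds the error of every unbiased mechanism from below. We then turn any ladder into a mechanism with error $O(\|L(\I)\|/\eps)$. Finally, we check that this mechanism depends only on steep indices. The first two steps do not use the structure of $q$.

We use two forms of Hardy's inequality \cite[Theorems 327 and 328]{HLP}. For measurable $h\ge0$ on $(0,\infty)$,
\begin{equation}
\label{eq:hardy}
\int_0^\infty\Big(\frac1u\int_0^uh\Big)^2du\le4\int_0^\infty h^2,\qquad
\int_0^\infty\Big(\int_v^\infty\frac{h(u)}u\,du\Big)^3dv\le27\int_0^\infty h^3.
\end{equation}

\subsection{The Lower Bound}
\label{sec:lower}

\begin{lemma}
\label{lm:lower}
Every unbiased $\eps$-DP mechanism $\M'$ satisfies $MS(\I)\le2(e^\eps-1)\Err(\M',\I)$ on every instance $\I$.
\end{lemma}

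\begin{proof}
Assume the error is finite. Let $P_\J$ be the distribution of $\M'(\J)$, let $\E_\J$ denote expectation under it, and put $Z(y)=|y-f(\I)|$. For neighbors $\J,\J'$, privacy gives $|dP_\J-dP_{\J'}|\le(e^\eps-1)\,dP_\J$. By unbiasedness,
\begin{equation}
\label{eq:edge}
|f(\J)-f(\J')|=\Big|\int(y-f(\I))\,(dP_\J-dP_{\J'})\Big|\le(e^\eps-1)\E_\J[Z].
\end{equation}

Let $h$ be a nonincreasing function on $(0,1]$ whose distribution under the uniform measure is that of $Z$ under $P_\I$. Its average $H(u)=\frac1u\int_0^uh$ is also nonincreasing. Suppose $d(\I,\J)\le k$, and let $u=e^{-\eps k}$. Then $P_\J\le P_\I/u$, so
\[
\E_\J[Z]\le h(u)+\frac1u\E_\I\big[(Z-h(u))_+\big]
=h(u)+\frac1u\int_0^u(h(v)-h(u))\,dv=H(u).
\]
With \eqref{eq:edge}, this gives $LS^{(k)}(\I)\le(e^\eps-1)H(e^{-\eps k})$. Therefore
\[
\frac{MS(\I)^2}{(e^\eps-1)^2}
\le\sum_{k\ge0}\big(e^{-\eps k}-e^{-\eps(k+1)}\big)H(e^{-\eps k})^2
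\le\int_0^1H^2\le4\int_0^1h^2=4\Err(\M',\I)^2,
\]
where the last inequality is \eqref{eq:hardy}.
\end{proof}

\paragraph{Remark}
Unbiasedness is used only in \eqref{eq:edge}. Suppose instead that, on every instance, $\M'$ is at least the true count with probability at least $\gamma$, and at most the true count with probability at least $\gamma$. Then $\E_\J[Z]\ge\gamma|f(\J)-f(\I)|$ for every $\J$. By the triangle inequality and privacy, $|f(\J)-f(\J')|\le(1+e^\eps)\E_\J[Z]/\gamma$. Thus Lemma~\ref{lm:lower} and Theorem~\ref{th:main} hold against all such mechanisms, with $e^\eps-1$ replaced by $(e^\eps+1)/\gamma$.

\subsection{Calibrating Noise to a Ladder}
\label{sec:noise}

Our noise resembles Laplace noise, except that its scale varies with the height of the density. Let $L$ be a ladder with $\|L(\I)\|<\infty$ for all $\I$. If $L_k(\I)=0$ for all $k$, the same holds at every instance reachable from $\I$. The count is constant on these instances, and we release it exactly. Assume from now on that this is not the case.

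For $s\ge0$ and $u>0$, let
\[
\varphi(s,u)=\min\{s^{3/5}u^{-2/5},\;s^{3/4}u^{-1/4}\}.
\]
This function is nondecreasing in $s$ and nonincreasing in $u$. Its two branches meet at $\varphi(s,1/s)=s$. Direct calculation gives, for $\lambda\ge1$,
\begin{equation}
\label{eq:phi}
\varphi(s,\lambda u)\ge\lambda^{-2/5}\varphi(s,u),\qquad
\varphi(\lambda^{1/3}s,\lambda u)\le\varphi(s,u),\qquad
\int_0^\infty\varphi(s,u)^3du=9s^2.
\end{equation}
The \textit{scale at height $v>0$} is
\begin{equation}
\label{eq:rho}
\rho_\I(v)=\sup_{k\ge0}\varphi\big(3L_k(\I)/\eps,\;2e^{\eps k}v\big).
\end{equation}

\begin{lemma}
\label{lm:rho}
The function $\rho_\I$ is positive, finite and nonincreasing. It has the following properties, where $\I'$ is any neighbor of $\I$.
\begin{enumerate}
\item $\rho_\I(\lambda v)\ge\lambda^{-2/5}\rho_\I(v)$ for $\lambda\ge1$, and $\rho_\I(v)\le\rho_{\I'}(e^{-\eps}v)$.
\item $\int_0^\infty\rho_\I^3\le50\|L(\I)\|^2/\eps^2$.
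\item There is a unique $v_\I>0$ with $\int_0^{v_\I}\rho_\I=1/2$, and $\rho_\I(v_\I)\ge3L_0(\I)/\eps$.
\item $v_{\I'}\ge e^{-2\eps/3}v_\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positivity and monotonicity are immediate. Part 1 follows from \eqref{eq:phi} and \eqref{eq:ladder}, comparing term $k$ at $\I$ with term $k+1$ at $\I'$.

For part 2, let $T_k(v)$ be the $k$th term of \eqref{eq:rho}. Since the ladder is nondecreasing, $T_{k+i}\ge e^{-2\eps i/5}T_k$. Summing the cubes over $i\ge0$ gives $\rho_\I^3\le(1-e^{-6\eps/5})\sum_jT_j^3$. By \eqref{eq:phi},
\[
\int_0^\infty T_j^3=\frac{81}{2\eps^2}e^{-\eps j}L_j(\I)^2.
\]
Now use $1-e^{-6\eps/5}\le\frac65(1-e^{-\eps})$ and $\frac65\cdot\frac{81}2<50$. Since $\rho_\I$ is nonincreasing and its cube is integrable, it is finite at every $v>0$.

By part 1, $\rho_\I(v)$ is at most $\rho_\I(1)v^{-2/5}$ for $v\le1$, and at least this value for $v\ge1$. So its integral converges at $0$ and diverges at infinity, and $v_\I$ exists and is unique. Let $s=3L_0(\I)/\eps$. If $s>0$, then $\rho_\I\ge T_0\ge s$ on $(0,1/(2s)]$. Hence $v_\I\le1/(2s)$ and $\rho_\I(v_\I)\ge s$. This proves part 3.

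For part 4, part 1 gives $\rho_{\I'}(e^{-2\eps/3}u)\le\rho_\I(e^{-5\eps/3}u)\le e^{2\eps/3}\rho_\I(u)$. Therefore
\[
\int_0^{e^{-2\eps/3}v_\I}\rho_{\I'}
=e^{-2\eps/3}\int_0^{v_\I}\rho_{\I'}(e^{-2\eps/3}u)\,du\le\frac12.\qedhere
\]
\end{proof}

For $0<v<v_\I$, define the radius
\[
r_\I(v)=\int_v^{v_\I}\frac{\rho_\I(u)}u\,du.
\]
The mechanism $\M_L(\I)$ makes three draws:
\begin{enumerate}
\item Draw $X$ from $(0,v_\I)$ with density $2\rho_\I$.
\item Draw $V$ uniformly from $(0,X)$.
\item Output a uniform point of $[f(\I)-r_\I(V),\,f(\I)+r_\I(V)]$.
\end{enumerate}

\begin{lemma}
\label{lm:mech}
$\M_L$ is unbiased and $\eps$-DP, and $\Err(\M_L,\I)\le30\|L(\I)\|/\eps$.
\end{lemma}

\begin{proof}
The density of $V$ is $\int_v^{v_\I}2\rho_\I(u)\,du/u=2r_\I(v)$. By \eqref{eq:hardy} and Lemma~\ref{lm:rho}(2),
\[
\Err(\M_L,\I)^2=\frac23\int_0^{v_\I}r_\I^3\le18\int_0^\infty\rho_\I^3\le\frac{900\|L(\I)\|^2}{\eps^2}.
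\]
The output is symmetric about $f(\I)$, so it is unbiased.

The density of the output at $y$ is the length of the set
\[
Q_\I(y)=\{v\in(0,v_\I):|y-f(\I)|\le r_\I(v)\}.
\]
Let $\I'$ be a neighbor and let $v\in Q_\I(y)$. By Lemma~\ref{lm:rho}(4), $v_{\I'}\ge e^{\eps/3}\cdot e^{-\eps}v_\I$. In particular $e^{-\eps}v<v_{\I'}$. Parts 1 and 3 of that lemma give
\begin{align*}
r_{\I'}(e^{-\eps}v)
&=\int_v^{v_\I}\frac{\rho_{\I'}(e^{-\eps}u)}u\,du+\int_{e^{-\eps}v_\I}^{v_{\I'}}\frac{\rho_{\I'}(u)}u\,du\\
&\ge r_\I(v)+\frac\eps3\rho_{\I'}(v_{\I'})\\
&\ge r_\I(v)+|f(\I)-f(\I')|.
\end{align*}
Thus $e^{-\eps}Q_\I(y)\subseteq Q_{\I'}(y)$. Comparing lengths proves $\eps$-DP.
\end{proof}

\subsection{Optimality in Polynomial Time}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $L_k=LS^{(k)}$ under add/remove DP, and $L_k=\Lambda_k$ under strict DP. Let $\zeta=\min\{1,\eps\xi/30\}$, and run the mechanism of Section~\ref{sec:noise} with the ladder $L^\zeta$. By Lemma~\ref{lm:mech}, it is unbiased and $\eps$-DP, with error at most
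\[
\frac{30}\eps\|L^\zeta(\I)\|\le\frac{30}\eps\|L(\I)\|+\xi.
\]
Lemma~\ref{lm:lower}, together with Lemma~\ref{lm:lambda} under strict DP, gives the stated values of $c$.

It remains to sample efficiently. For every $v$, the function $g(k,x)=\varphi(3x/\eps,2e^{\eps k}v)$ satisfies \eqref{eq:discount} with $\alpha=\eps/3$, by the second inequality in \eqref{eq:phi}. The ladder $L$ is tractable by Lemma~\ref{lm:ar} or~\ref{lm:strict}. So Lemma~\ref{lm:steep} computes, within the claimed time, numbers $\ell_0,\dots,\ell_K$ with
\[
\rho_\I(v)=\max_{k\le K}\varphi(3\ell_k/\eps,\,2e^{\eps k}v)\qquad\text{for all }v>0.
\]
This is an exact identity, so the privacy proof applies to the computed distribution. The right side has $O((K+1)^2)$ pieces, each a multiple of $v^{-2/5}$ or $v^{-1/4}$. On each piece, the integral of $\rho_\I$, its inverse, and $r_\I$ have closed forms. Hence $v_\I$ and the three draws take $\poly(K)$ operations.
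\end{proof}

\section{Hardness Results}
\label{sec:hard}

Both parts of Theorem~\ref{th:hard} follow from one observation. The tail probability of an instance-optimal mechanism reveals how many changes are needed to alter the count.

\begin{lemma}
\label{lm:test}
For all $c,\eps>0$, there is an integer $\sigma\ge1$ with the following property. Suppose $f$ takes exactly the values $0$ and $B$ on the instances reachable from $\I$, and let $\kappa$ be the distance from $\I$ to the other value. Let $\M$ be $(c,\xi)$-instance-optimal, where $\xi\le Be^{-\eps(k+\sigma)/2}$. Then $O(e^{\eps k})$ runs of $\M(\I)$ distinguish $\kappa\le k$ from $\kappa\ge k+\sigma$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Compare $\M$ with the mechanism of Lemma~\ref{lm:mech} for the ladder $LS^{(j)}$. This gives $\Err(\M,\J)\le(30c/\eps)MS(\J)+\xi$ for all $\J$. Put $C=1+30ce^{\eps/2}/\eps$, and let
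\[
p=\Pr\big[|\M(\I)-f(\I)|\ge B/2\big].
\]

Suppose $\kappa\ge k+\sigma$. We have $LS^{(j)}(\I)=0$ for $j<\kappa-1$, so $MS(\I)\le Be^{-\eps(\kappa-1)/2}$. Hence $\Err(\M,\I)\le CBe^{-\eps(k+\sigma)/2}$, and Chebyshev's inequality gives $p\le4C^2e^{-\eps(k+\sigma)}$.

Suppose $\kappa\le k$. Take $\J$ at distance $\kappa$ with $f(\J)\ne f(\I)$, and let $Z=|\M(\J)-f(\I)|$. Since $\M$ is unbiased and $MS(\J)\le B$, we have $\E[Z]\ge B$ and $\E[Z^2]\le(1+C^2)B^2$. The Paley--Zygmund inequality gives $\Pr[Z\ge B/2]\ge1/(4(1+C^2))$. By privacy, $p\ge e^{-\eps k}/(4(1+C^2))$.

Choose $\sigma$ so that the upper bound in the first case is at most half the lower bound in the second. A Chernoff bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
For part 1, let $R$ be the only private relation in the query
\[
q(z)=T(z)\wedge\forall u\,\big(V(u)\rightarrow\exists x\,(E(u,x)\wedge R(x))\big).
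\]
Given a graph, let $V$ hold its vertices, and let $E$ relate each vertex to itself and its neighbors. The count is $|T|$ if $R$ contains a dominating set, and $0$ otherwise. If public relations $\mathit{First}$, $\mathit{Next}$ and $\mathit{Last}$ list the vertices in order, the following Datalog query has the same answers:
\begin{align*}
\mathit{Ok}(u)&\leftarrow \mathit{First}(u),E(u,x),R(x),\\
\mathit{Ok}(u')&\leftarrow \mathit{Ok}(u),\mathit{Next}(u,u'),E(u',x),R(x),\\
q(z)&\leftarrow T(z),\mathit{Ok}(u),\mathit{Last}(u).
\end{align*}
When $R=\emptyset$, the distance $\kappa$ equals the domination number under either policy.

To decide whether $G$ has a dominating set of size $k'$, encode $\sigma$ disjoint copies of $G$. Set $k=\sigma k'$ and $|T|=\lceil e^{\eps(k+\sigma)/2}\rceil$. Then $\kappa\le k$ for a yes-instance, and $\kappa\ge k+\sigma$ otherwise. By Lemma~\ref{lm:test} with $\xi=1$, a polynomial-time mechanism would decide the problem in randomized time $2^{O(k')}\poly(|G|)$.

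For part 2, we use Gap-ETH \cite{Dinur,MR} in the following form. There are $\delta,\eta>0$ such that no randomized $O(2^{\delta m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\eta m$ clauses. Build a graph with a triangle of literals for each clause, and edges between contradictory literals. Its independence number is the largest number of simultaneously satisfiable clauses. So its minimum vertex cover has size $2m$ in the first case, and at least $(2+\eta)m$ in the second.

Take $q=\pi_\emptyset(R(x)\Join E(x,y)\Join R(y))$, where the public relation $E$ holds the edges and the private relation $R$ holds all vertices. Then $\kappa$ is the minimum size of a vertex cover. For $m\ge\sigma/\eta$, apply Lemma~\ref{lm:test} with $B=1$, $\xi=0$ and $k=2m$. A polynomial-time mechanism would separate the two cases in time $e^{2\eps m}\poly(m)$, which is impossible when $2\eps<\delta\ln2$.
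\end{proof}

\section{Open Problems}

Our algorithm establishes polynomial data complexity, but it is not practical. For small $\eps$, we use Theorem~\ref{th:tight} with $\tau=O(1/\eps)$ and with $K$ proportional to $\eps^{-1}\log N$, so the exponent of $N$ is $O(1/\eps^2)$. It is open whether the exponent can be made independent of $\eps$ when the ratio $c$ may depend on $\eps$. A second question is to classify the queries beyond UCQs. Theorem~\ref{th:hard} rules out first-order logic and Datalog as a whole, but it leaves open fragments such as regular path queries and CQs with negated atoms.

\end{document}
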